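# Minimax rates for testing counting sequences of high-order integer-valued autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goto and Fujimori proposed a test of the mean–variance relationship of the counting sequences in an integer-valued autoregressive model of fixed order $p$. We determine how small a departure any test can detect when $p$ grows with the sample size $n$. We consider stationary models that are bounded away from a unit root, with bounded sixth moments, non-degenerate disturbances and $p\le n/\log^3n$. Departures of the variances are summed in absolute value over the lags. With an unrestricted disturbance, the minimax separation rate is $\sqrt{p/n}$ for binomial thinning, $\sqrt{p/n}+\min(p^{3/4}n^{-1/2},n^{-2/7})$ for Poisson and geometric thinning, and $\min(p^{3/4}n^{-1/2},1)$ for the extended thinning of Zhu and Joe. If the disturbance is known to be equidispersed, the term $\sqrt{p/n}$ disappears for Poisson and geometric thinning, and the rate stays at $n^{-2/7}$ once $p\ge n^{2/7}$. For binomial thinning in this second setting, we determine the rate up to a factor $\sqrt{\log 2p}$. We also show that, with an unrestricted disturbance and coefficients summing to at least $1/4$, order $p^3$ observations are necessary and sufficient to tell binomial from Poisson thinning.

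## 1 Introduction

Counts recorded over time, such as cases of a disease, are often described by integer-valued autoregressive (INAR) models. These models go back to McKenzie (1985) and Al-Osh and Alzaid (1987), and Du and Li (1991) extended them to order $p$. Each coefficient acts through a thinning operator, which is a random sum of a counting sequence. The classical counting sequence is Bernoulli. Latour (1997) allowed general distributions, and specific ones were proposed by Zhu and Joe (2003), Ristić et al. (2009) and Bourguignon and Weiß (2017).

Goto and Fujimori (2023) gave a test for this choice. At each lag $i$, they compare the variance $\sigma_i^2$ of the counting sequence with the value $\kappa(\mu_i)$ that the operator assigns to its mean. For fixed $p$ and under eighth moments, their Wald statistic has a chi-square null limit with $p+1$ degrees of freedom, and the test is consistent. Large orders arise with long lags and in approximations of Hawkes processes (Kirchner, 2016). Since every lag adds a degree of freedom, one may ask how well any test can do when $p$ is large.

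In this paper, we answer this question for the distance $\sum_i|\sigma_i^2-\kappa(\mu_i)|$. Under the stability, moment and regularity assumptions of Section 2, and for $p\le n/\log^3n$, the smallest detectable distance has the following order.

| Thinning operator | Unrestricted disturbance | Equidispersed disturbance |
|---|---|---|
| Binomial | $\sqrt{p/n}$ | between $n^{-1/2}$ and $\sqrt{\log(2p)/n}$ |
| Poisson, geometric | $\sqrt{p/n}+\min(p^{3/4}n^{-1/2},n^{-2/7})$ | $\min(p^{3/4}n^{-1/2},n^{-2/7})$ |
| Zhu–Joe | $\min(p^{3/4}n^{-1/2},1)$ | $\min(p^{3/4}n^{-1/2},1)$ |

The rows differ because the mean and variance of a count cannot be chosen independently, a point raised in Remark 2.1 of Goto and Fujimori (2023). Every count satisfies $\sigma^2\ge\mu(1-\mu)$. Binomial thinning attains this bound, so all departures from it have the same sign. Poisson and geometric thinning exceed the bound by order $\mu^2$. With $q$ lags of mean about $1/q$, departures of both signs can then add up only to order $1/q$, while detecting them requires $q^{3/4}n^{-1/2}$. These two quantities agree at $q=n^{2/7}$. The Zhu–Joe operator exceeds the bound by order $\mu$, so the bound gives no help.

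Among related tests, Armillotta and Gorgi (2023) test restrictions on the dispersion of the thinning operator. Hudecová et al. (2015) and Faymonville et al. (2024) test INAR models through probability generating functions. All of these keep the order fixed. Fujimori and Tsukuda (2024) allow a growing order, but study sparse estimation. We know of no earlier minimax bounds for testing counting sequences at growing order.

Several of our tools are borrowed. Random-sign alternatives and the rate $p^{3/4}n^{-1/2}$ are classical for Gaussian sequences (Ingster and Suslina, 2003). Treating large and small coordinates separately follows Valiant and Valiant (2017) and Chhor and Carpentier (2020), who consider independent data and a known null. Bounding a mixture through the information in each sign is an idea of Acharya et al. (2022). Our pilot estimator combines medians of means (Lugosi and Mendelson, 2019) with the criterion of the Dantzig selector (Candès and Tao, 2007).

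Section 2 defines the model, the testing problem and the test. Section 3.1 states the upper and lower bounds, and Section 3.2 applies them to the choice between binomial and Poisson thinning. The appendices contain the proofs.

## 2 Preliminary

We observe $Z_1,\dots,Z_n$ from the stationary solution of
$$Z_t=\sum_{i=1}^p\sum_{j=1}^{Z_{t-i}}W_{i,t,j}+\epsilon_t .\tag{2.1}$$
All $W_{i,t,j}$ and $\epsilon_t$ are independent and take non-negative integer values. The $W_{i,t,j}$ are copies of $W_i$, which has mean $\mu_i$ and variance $\sigma_i^2$. The $\epsilon_t$ are copies of $\epsilon$, which has mean $\mu_\epsilon$ and variance $\sigma_\epsilon^2$. Some $\mu_i$ may be zero.

**Assumption 2.1.** For a fixed constant $M$,
$$\sum_i\mu_i\le1-1/M,\qquad \sum_i{\rm E}W_i^6\le M,\qquad {\rm E}\epsilon^6\le M,\qquad \sigma_\epsilon^2\ge1/M .$$

Let $\mathcal P_p$ be the class of these models, and let $\mathcal E_p$ be the subclass with $\sigma^2_\epsilon=\mu_\epsilon$.

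The operator to be tested is a family of laws $g_x$, indexed by their mean $x$.

**Assumption 2.2.** There are $x_0,C_g>0$ such that, for $0<x\le x_0$, the law $g_x$ has variance $\kappa(x)=\alpha x+\beta x^2$ and
$$\sum_kk^{12}g_x(k)\le C_gx,\qquad g_x(1)\ge \frac{x}{C_g},\qquad g_x(2)\ge\frac{\kappa(x)-x(1-x)}{C_g}.$$

A count $W$ with mean $\mu$ satisfies
$${\rm Var}(W)-\mu(1-\mu)={\rm E}W(W-1)\ge0.\tag{2.2}$$
Hence every such operator is of one of three types:

- Type I: $\alpha=1$ and $\beta=-1$.
- Type II: $\alpha=1$ and $\beta>-1$.
- Type III: $\alpha>1$.

**Example 2.1.** Binomial thinning is of type I. Poisson thinning ($\beta=0$) and geometric thinning ($\beta=1$) are of type II. So is BerG thinning when its geometric component carries a fixed fraction $w\in(0,1)$ of the mean, in which case $\beta=2w-1$. The Zhu–Joe operator with parameter $\gamma\in(0,1)$ has $\kappa(x)=x(1-x)(1+\gamma)/(1-\gamma)$ and is of type III. In each case, Assumption 2.2 can be read off from the probability mass function.

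Put $\delta_i=\sigma_i^2-\kappa(\mu_i)$ and $\boldsymbol\delta=(\delta_1,\dots,\delta_p)^\top$. We test
$$H_0:\boldsymbol\delta=\mathbf 0\qquad\text{against}\qquad K_\rho:\|\boldsymbol\delta\|_1\ge\rho .$$
Fix $\phi\in(0,1/2)$. For a class $\mathcal P$, let $\rho^*(\mathcal P)$ be the infimum of all $\rho$ for which some test has both error probabilities at most $\phi$, uniformly over $\mathcal P$. Throughout, $c$ and $C$ denote positive constants that depend only on $M$, $\phi$ and the operator.

**Remark 2.1.** The class $\mathcal E_p$ corresponds to the simulations of Goto and Fujimori (2023), where the disturbance is Poisson under both hypotheses. The class $\mathcal P_p$ corresponds to their empirical application, where only the operator is tested. The distance $\|\boldsymbol\delta\|_1$ controls the error $\sum_i\delta_iZ_{t-i}$ that $H_0$ makes in the conditional variance.

We now define the test. Put
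$$\zeta=\sqrt{\log(2p)/n},\qquad J=\lceil4\log\{8(p+1)/\phi\}\rceil .$$
Cut the first half of the sample into $2J$ intervals of equal length and the second half into eight. Keep the odd-numbered intervals. This gives $J$ pilot segments and four main segments. The first $2p$ values of each segment serve only as lags.

Let $\tilde m$ be the median, over the pilot segments, of the averages of $Z_t$. For $0\le k\le2p$, let $\tilde\gamma_k=\tilde\gamma_{-k}$ be the median of the averages of $Z_tZ_{t-k}$, minus $\tilde m^2$. Choose
$$\tilde{\boldsymbol\mu}\in\mathop{\rm arg\,min}_{\boldsymbol x\ge0,\ \|\boldsymbol x\|_1\le1}\ \max_{1\le k\le2p}\Big|\tilde\gamma_k-\sum_{j=1}^px_j\tilde\gamma_{k-j}\Big| .$$
On the main segments, define $\boldsymbol Y_{t-1}=(Z_{t-1},\dots,Z_{t-2p})^\top$ and
$$R_t=\Big\{Z_t-\tilde m-\sum_j\tilde\mu_j(Z_{t-j}-\tilde m)\Big\}^2-\alpha Z_t-\beta\sum_j\tilde\mu_j^2Z_{t-j}.$$
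Label the main segments by superscripts, and index the $N\asymp n$ usable times in each by $t=1,\dots,N$. Put
$$\hat{\boldsymbol w}_1=\frac1{2N}\sum_{t=1}^N\big(R_t^{(1)}-R_t^{(2)}\big)\big(\boldsymbol Y_{t-1}^{(1)}-\boldsymbol Y_{t-1}^{(2)}\big),$$
and define $\hat{\boldsymbol w}_2$ in the same way from segments 3 and 4.

For $\boldsymbol x\in\mathbb R^p$, set $A_0=1$ and $A_j=-x_j$. Define the $p\times2p$ matrix $\boldsymbol Q(\boldsymbol x)$ by
$$(\boldsymbol Q(\boldsymbol x)\boldsymbol y)_i=\sum_{j=0}^{i-1}A_j\sum_{l=0}^pA_l\,y_{i-j+l}.\tag{2.3}$$
For type II, let $q=\min(p,\lceil n^{2/7}\rceil)$, let $S$ index the $q$ largest $\tilde\mu_i$, and let $\boldsymbol B$ consist of the rows of $\boldsymbol Q(\tilde{\boldsymbol\mu})$ indexed by $S$. For type III, let $q=p$ and let $\boldsymbol B$ be the identity matrix of size $2p$. Our statistics are
$$U_n=\mathbf 1^\top\hat{\boldsymbol w}_1,\qquad \bar R_n=\frac1N\sum_{t=1}^NR_t^{(1)},\qquad T_n=(\boldsymbol B\hat{\boldsymbol w}_1)^\top(\boldsymbol B\hat{\boldsymbol w}_2).$$

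Let $C_1$ be a large constant. The *linear test* rejects when $U_n>C_1\sqrt{p/n}$ if the class is $\mathcal P_p$, and when $\bar R_n>C_1\zeta$ if the class is $\mathcal E_p$. The *quadratic test* rejects when $T_n>C_1\sqrt q/n$. We use the linear test for type I and the quadratic test for type III. For type II, we reject when either test does.

## 3 Main results

### 3.1 Separation rates

Define
$$s_{n,p}=\begin{cases}n^{-1/2}&\text{for type I},\\ \min(p^{3/4}n^{-1/2},\,n^{-2/7})&\text{for type II},\\ \min(p^{3/4}n^{-1/2},\,1)&\text{for type III}.\end{cases}$$
The first theorem gives the distances that our test detects.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. For all sufficiently large $n$ and all $1\le p\le n/\log^3n$,*
$$\rho^*(\mathcal P_p)\le C\big(\sqrt{p/n}+s_{n,p}\big),\qquad \rho^*(\mathcal E_p)\le C\big(\sqrt{\log(2p)/n}+s_{n,p}\big).$$
*The test of Section 2 attains these bounds.*

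The second theorem limits every test.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and that $M$ exceeds a constant depending on the operator. For all sufficiently large $n$ and all $1\le p\le n/\log^3n$,*
$$\rho^*(\mathcal P_p)\ge c\big(\sqrt{p/n}+s_{n,p}\big),\qquad \rho^*(\mathcal E_p)\ge c\,s_{n,p}.$$

The proofs are in Appendices B and C. We have $\sqrt{\log(2p)/n}\le Cs_{n,p}$ for types II and III, and $\sqrt{p/n}\le s_{n,p}$ for type III. The two theorems therefore give the table in Section 1.

**Remark 3.1.** For a Gaussian vector with $p$ coordinates and noise level $n^{-1/2}$, the chi-square test detects an $\ell^1$ distance of order $p^{3/4}n^{-1/2}$. This is the natural benchmark for a Wald statistic with about $p$ degrees of freedom. No test improves on it for type III with $p\le n^{2/3}$, or for type II with $p\le n^{2/7}$. Our test improves on it for type I when $p\to\infty$, and for type II when $p/n^{2/7}\to\infty$. We do not analyze the statistic of Goto and Fujimori itself at growing order.

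**Remark 3.2.** The bound $\rho^*(\mathcal E_p)\ge cs_{n,p}$ is proved with a single null model, which has counting laws from the family $g_x$ and a Poisson disturbance. The alternatives have the same coefficients and the same disturbance. Knowing all of these would therefore not help.

**Remark 3.3.** For type I in $\mathcal E_p$, the two bounds differ by a factor $\sqrt{\log 2p}$. We have not closed this gap. We also make no attempt to optimize constants.

### 3.2 Example: binomial against Poisson thinning

Consider the models in $\mathcal P_p$ with $\sum_i\mu_i\ge1/4$. Let $n^*$ be the smallest sample size at which Bernoulli counting sequences at all lags can be tested against Poisson counting sequences at all lags, with both errors uniformly at most $\phi$.

**Corollary 3.1.** *For sufficiently large $M$ and all large $p$, we have $cp^3\le n^*\le Cp^3$. If the disturbance is known to be Poisson, then $cp^2\le n^*\le Cp^2\log p$.*

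*Proof.* Relative to binomial thinning, the alternative has $\|\boldsymbol\delta\|_1=\sum_i\mu_i^2\ge1/(16p)$. The upper bounds follow from Theorem 3.1. The lower bounds are proved in Appendix C.4. ∎

## Appendix A. Properties of the model

We use two standard inequalities for $r\ge2$ (Hall and Heyde, 1980, Chapter 2). Burkholder's inequality gives $\|\sum d_t\|_{L^r}\le C_r(\sum\|d_t\|_{L^r}^2)^{1/2}$ for martingale differences. Rosenthal's inequality gives ${\rm E}|\sum X_j|^r\le C_r\{(\sum{\rm E}X_j^2)^{r/2}+\sum{\rm E}|X_j|^r\}$ for independent centered variables.

Let $\mathcal F_t=\sigma(Z_s,s\le t)$ and $u_t=Z_t-\sum_i\mu_iZ_{t-i}-\mu_\epsilon$. Then $u_t$ is a martingale difference with conditional variance $v_t=\sum_i\sigma_i^2Z_{t-i}+\sigma_\epsilon^2$. Define $\psi_j$ by $\sum_{j\ge0}\psi_jz^j=(1-\sum_i\mu_iz^i)^{-1}$. Thus $\psi_0=1$, $\psi_j\ge0$ and $\sum_j\psi_j\le M$.

For a stationary model in $\mathcal P_p$, write $m={\rm E}Z_t$, $\sigma_u^2={\rm E}u_t^2$ and $\gamma_k={\rm Cov}(Z_t,Z_{t-k})$. From $Z_t-m=\sum_j\psi_ju_{t-j}$, we obtain
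$$\gamma_k\ge0,\qquad 1/M\le\sigma_u^2\le\gamma_0\le\sum_{k\in\mathbb Z}\gamma_k\le C,\qquad c\le m\le C.\tag{A.1}$$
The lower bound on $m$ follows from $M^{-2}\le({\rm E}\epsilon^2)^2\le\mu_\epsilon{\rm E}\epsilon^3\le Mm$.

**Lemma A.1.** *The following hold uniformly over $\mathcal P_p$.*

*(i) Let $V^{(1)}_t,\dots,V^{(r)}_t$, $r\ge2$, be fixed polynomials in $Z_t,Z_{t-1},\dots$. Suppose that their degrees sum to at most six and their absolute coefficient sums are bounded by a constant. Then*
$$\sum_{t_2,\dots,t_r}\big|{\rm cum}(V^{(1)}_0,V^{(2)}_{t_2},\dots,V^{(r)}_{t_r})\big|\le C .$$

*(ii) The joint law of $k$ segments, separated by gaps of length at least $\ell$, is within total variation distance $Ckpe^{-c\ell/p}$ of the product of their laws.*

*(iii) If (2.1) is started from $Z_t=1$ for $t\le0$, then the law of $(Z_t)_{t>\ell}$ is within total variation distance $Cpe^{-c\ell/p}$ of the stationary law.*

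*Proof.* Regard $\epsilon_s$ as a number of immigrants, and $W_{i,t,j}$ as the number of children that an individual has $i$ periods after its birth. Then $Z_t=\sum_{s\le t}X^{(s)}_{t-s}$, where $X^{(s)}_j$ counts the members of the families founded at time $s$ who are born at time $s+j$. The sequences $X^{(s)}$ are independent copies of one sequence $X$.

(i) An individual has $\xi=\sum_iW_i$ children. Here $\bar\mu={\rm E}\xi\le1-1/M$, and ${\rm E}\xi^6\le C$ by Rosenthal's inequality. Let $F_h$ be the size of its family up to generation $h$. Then $F_{h+1}$ is one plus the sum of $\xi$ independent copies of $F_h$. Expanding the $k$th power and using induction on $k\le6$ gives ${\rm E}F_{h+1}^k\le\bar\mu{\rm E}F_h^k+C$. Hence $|X|=\sum_jX_j$ satisfies ${\rm E}|X|^6\le C$.

Cumulants add over the independent $X^{(s)}$. For $2\le k\le6$, it follows that
$$\sum_{t_2,\dots,t_k}|{\rm cum}(Z_0,Z_{t_2},\dots,Z_{t_k})|\le\sum_{j_1,\dots,j_k}|{\rm cum}(X_{j_1},\dots,X_{j_k})|\le C\,{\rm E}|X|^k\le C.\tag{A.2}$$
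The middle step writes each cumulant in terms of moments and uses $X_j\ge0$.

By multilinearity, it remains to treat monomials. A joint cumulant of monomials is a sum of products of cumulants of their factors, taken over the partitions of the factors that connect all the monomials (Brillinger, 1981, Theorem 2.3.2). Order the blocks of such a partition so that each meets the first monomial or a monomial met by an earlier block. Working from the last block to the first, sum over the time indices first met in that block. Each sum is bounded by (A.2), or by $m$ for a block of size one.

(ii) Generation $h$ of $X$ has expected size $\mu_\epsilon\bar\mu^h$ and is born by time $hp$. The expected number of individuals born after $s+\ell$, in families founded by time $s$, is therefore at most
$$\sum_{j>\ell}j\,{\rm E}X_j\le\mu_\epsilon\sum_{h>\ell/p}hp\,\bar\mu^h\le Cpe^{-c\ell/p}.$$
In each segment, retain only the families founded after the preceding segment. The modified segments are independent, and each differs from the original with probability at most this bound.

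(iii) Use the same families founded after time zero for both processes. The $p$ relevant initial individuals have, in expectation, at most $p\sum_{h>\ell/p}\bar\mu^h$ descendants born after time $\ell$. The older families of the stationary process were bounded in (ii). ∎

**Lemma A.2.** *Start (2.1) from $Z_t=1$ for $t\le0$. Suppose that $\sum_i\mu_i\le1/2$, that $\mu_\epsilon=1-\sum_i\mu_i$, and that $\sum_i{\rm E}W_i^{12}+{\rm E}\epsilon^{12}\le C$. Then, for $t\ge1$ and every finitely supported deterministic sequence $\boldsymbol x$,*
$$\|u_t\|_{L^{12}}\le C,\qquad \Big\|\sum_sx_s(Z_s-1)\Big\|_{L^{12}}\le C\|\boldsymbol x\|_2 .$$

*Proof.* Conditionally on $\mathcal F_{t-1}$, Rosenthal's inequality gives
$${\rm E}(u_t^{12}\mid\mathcal F_{t-1})\le C\Big(1+\sum_iZ_{t-i}{\rm E}W_i^{12}\Big)^6.$$
Put $a_t=\max_{s\le t}\|Z_s\|_{L^{12}}$. Then $\|u_t\|_{L^{12}}\le C(1+a_{t-1})^{1/2}$ and
$$\|Z_t\|_{L^{12}}\le a_{t-1}/2+1+C(1+a_{t-1})^{1/2}.$$
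Thus $a_t$ is bounded, which proves the first claim. The second follows from $Z_t-1=\sum_{j<t}\psi_ju_{t-j}$ and the inequalities of Burkholder and Young. ∎

## Appendix B. Proof of Theorem 3.1

The gaps between segments have length at least $cn/J$, and $n/(Jp)\ge c\log^2n$. By Lemma A.1(ii), we may treat the segments as independent at a cost of at most $\phi/4$ in each error probability.

**Step 1: a left inverse.** Let $\boldsymbol\Gamma=(\gamma_{k-j})_{1\le k\le2p,\,1\le j\le p}$. By (A.1), its entries are non-negative and its column sums lie between $1/M$ and $C$.

Take $\boldsymbol x=\boldsymbol\mu$ in (2.3). The $i$th entry of $\boldsymbol Q(\boldsymbol\mu)(\boldsymbol Y_{t-1}-m\mathbf 1)$ is $\sum_{j<i}A_ju_{t-i+j}$. For $1\le k\le p$, its covariance with $Z_{t-k}$ is $\sigma_u^2\sum_{j<i}A_j\psi_{i-k-j}$, where $\psi_l=0$ for $l<0$. This equals $\sigma_u^2$ if $i=k$ and zero otherwise. Hence
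$$\boldsymbol Q(\boldsymbol\mu)\boldsymbol\Gamma=\sigma_u^2\boldsymbol I_p.\tag{B.1}$$

If $\|\boldsymbol x\|_1\le1$, then $\boldsymbol Q(\boldsymbol x)$ is a product of two matrices whose absolute row and column sums are at most 2. Its operator norm on every $\ell^r$ is therefore at most 4. The same factorization shows that every entry of $\boldsymbol Q(\boldsymbol x)-\boldsymbol Q(\boldsymbol\mu)$ is at most $4\|\boldsymbol x-\boldsymbol\mu\|_\infty$ in absolute value.

**Step 2: the pilot estimator.** By Lemma A.1(i), every pilot average has variance at most $CJ/n\le C\zeta^2$. It is thus within $C\zeta$ of its mean with probability at least $7/8$. By Hoeffding's inequality, each of the $2p+2$ medians fails to be this accurate with probability at most $e^{-J/4}$. With probability at least $1-\phi/4$, we therefore have
$$|\tilde m-m|+\max_{0\le k\le2p}|\tilde\gamma_k-\gamma_k|\le C\zeta .$$
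From now on, condition on pilot data with this property.

The Yule–Walker equations state that $(\gamma_1,\dots,\gamma_{2p})^\top=\boldsymbol\Gamma\boldsymbol\mu$. The criterion defining $\tilde{\boldsymbol\mu}$ is thus within $C\zeta$ of $\|\boldsymbol\Gamma(\boldsymbol\mu-\boldsymbol x)\|_\infty$, uniformly in $\boldsymbol x$. For $\boldsymbol d=\boldsymbol\mu-\tilde{\boldsymbol\mu}$, this gives $\|\boldsymbol\Gamma\boldsymbol d\|_\infty\le C\zeta$. By (B.1),
$$\|\boldsymbol d\|_\infty\le C\zeta,\qquad\|\boldsymbol d\|_1\le2.\tag{B.2}$$

**Step 3: expectations.** The expression that is squared in $R_t$ equals $u_t+e_t$, where
$$e_t=\sum_jd_j(Z_{t-j}-m)+\bar e,\qquad \bar e=(m-\tilde m)\Big(1-\sum_j\tilde\mu_j\Big).$$
Consequently,
$${\rm E}(R_t\mid\mathcal F_{t-1})=\sum_j\{\delta_j+\beta(\mu_j^2-\tilde\mu_j^2)\}Z_{t-j}+\sigma_\epsilon^2-\alpha\mu_\epsilon+e_t^2 .$$
By (B.2), we have $\sum_j|\mu_j^2-\tilde\mu_j^2|\le C\zeta$ and ${\rm E}e_t^2\le C\|\boldsymbol d\|_2^2+\bar e^2\le C\zeta$. Also,
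$${\rm Cov}(e_t^2,Z_{t-k})=\sum_{j,l}d_jd_l\,{\rm cum}(Z_{t-j},Z_{t-l},Z_{t-k})+2\bar e\sum_jd_j\gamma_{k-j}.$$
By (A.2), the sum of its absolute values over $k$ is at most $C\|\boldsymbol d\|_1(\|\boldsymbol d\|_\infty+|\bar e|)\le C\zeta$.

Let $\boldsymbol w={\rm Cov}(R_t,\boldsymbol Y_{t-1})$, which is the mean of both $\hat{\boldsymbol w}_1$ and $\hat{\boldsymbol w}_2$. We have shown that
$$\|\boldsymbol w-\boldsymbol\Gamma\boldsymbol\delta\|_1\le C\zeta,\qquad\Big|{\rm E}R_t-m\sum_j\delta_j-\sigma_\epsilon^2+\alpha\mu_\epsilon\Big|\le C\zeta.\tag{B.3}$$
In $\mathcal E_p$ with $\alpha=1$, the term $\sigma_\epsilon^2-\alpha\mu_\epsilon$ vanishes.

**Step 4: variances.** Fix $\boldsymbol x\in\mathbb R^{2p}$. Put $\Delta_t=R_t^{(1)}-R_t^{(2)}$ and $y_t=\boldsymbol x^\top(\boldsymbol Y^{(1)}_{t-1}-\boldsymbol Y^{(2)}_{t-1})$. Both are centered, so
$$\begin{aligned}{\rm Cov}(\Delta_0y_0,\Delta_ty_t)={}&{\rm cum}(\Delta_0,y_0,\Delta_t,y_t)+{\rm Cov}(\Delta_0,\Delta_t){\rm Cov}(y_0,y_t)\\&+{\rm Cov}(\Delta_0,y_t){\rm Cov}(y_0,\Delta_t).\end{aligned}$$
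Sum the absolute values over $t$ and apply Lemma A.1(i). The first term contributes at most $C\|\boldsymbol x\|_\infty^2$. The second contributes at most $C\,{\rm Var}(y_0)\le C\|\boldsymbol x\|_2^2$. The third contributes at most $C\|\boldsymbol x\|_2^2$, by the Cauchy–Schwarz and Young inequalities.

Hence ${\rm Var}(\boldsymbol x^\top\hat{\boldsymbol w}_l)\le C\|\boldsymbol x\|_2^2/n$ for $l=1,2$. Put $\boldsymbol b=\boldsymbol B\boldsymbol w$, which has at most $2q$ entries. Since $\hat{\boldsymbol w}_1$ and $\hat{\boldsymbol w}_2$ are independent,
$${\rm Var}\,U_n\le \frac{Cp}{n},\qquad{\rm E}T_n=\|\boldsymbol b\|_2^2,\qquad{\rm Var}\,T_n\le \frac{C\|\boldsymbol b\|_2^2}{n}+\frac{Cq}{n^2}.\tag{B.4}$$
Lemma A.1(i) also gives ${\rm Var}\,\bar R_n\le C/n$.

**Step 5: size.** Under $H_0$, (B.3) gives $|{\rm E}U_n|\le C\zeta$ and $\|\boldsymbol b\|_2\le C\zeta$. It also gives $|{\rm E}\bar R_n|\le C\zeta$ whenever $\bar R_n$ is used. We have $\zeta\le C\sqrt{p/n}$ and $\zeta^2\le C\sqrt q/n$. By Chebyshev's inequality, the conditional rejection probability is at most $\phi/2$ when $C_1$ is large.

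**Step 6: power.** Suppose that $\|\boldsymbol\delta\|_1$ is at least $C_2$ times the claimed rate, with $C_2$ large. Write $\boldsymbol\delta^-$ for the negative part of $\boldsymbol\delta$.

Consider types I and II first. By (B.3) and the column sums of $\boldsymbol\Gamma$, there is $c_0>0$ with the following property. If $\|\boldsymbol\delta^-\|_1\le c_0\|\boldsymbol\delta\|_1$, then the linear statistic in use has mean at least $c\|\boldsymbol\delta\|_1-C\zeta$. The linear test then rejects with conditional probability at least $1-\phi/2$. This settles type I, where $\boldsymbol\delta^-=\mathbf 0$ by (2.2).

For type II, suppose instead that $\|\boldsymbol\delta^-\|_1>c_0\|\boldsymbol\delta\|_1$. Note that $q\zeta\to0$. For $i\notin S$, we have $\tilde\mu_i\le1/q$, and hence $\mu_i\le C/q$. If $q<p$, then $q\ge n^{2/7}$, and (2.2) gives
$$\sum_{i\notin S}\delta_i^-\le(1+\beta)\sum_{i\notin S}\mu_i^2\le C/q\le Cq^{3/4}n^{-1/2}.$$
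If $q=p$, this sum is empty. In both cases, $\|\boldsymbol\delta_S\|_1\ge c_0\|\boldsymbol\delta\|_1/2$. Step 1, (B.2) and (B.3) now yield
$$\|\boldsymbol b\|_2\ge\sigma_u^2\|\boldsymbol\delta_S\|_2-C\sqrt q\,\zeta\|\boldsymbol\delta\|_1-C\zeta\ge c\|\boldsymbol\delta\|_1/\sqrt q .$$
Thus $\|\boldsymbol b\|_2\ge cC_2q^{1/4}n^{-1/2}$. By (B.4), the quadratic test rejects with conditional probability at least $1-\phi/2$.

For type III, (B.1) and (B.3) give
$$\|\boldsymbol b\|_2\ge c\|\boldsymbol\delta\|_2-C\zeta\ge c\|\boldsymbol\delta\|_1/\sqrt p-C\zeta.$$
The same conclusion follows whenever $\|\boldsymbol\delta\|_1\ge C_2p^{3/4}n^{-1/2}$. Finally, $\|\boldsymbol\delta\|_1\le C$ throughout $\mathcal P_p$, so $K_\rho$ is empty for a large constant $\rho$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Distances

Write $H^2(f,f')=\sum_k\{\sqrt{f(k)}-\sqrt{f'(k)}\}^2$. The distance $H$ dominates total variation and does not increase under convolution with a common law. Its square is jointly convex.

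The following chain rule is known; see Jayram (2009) and Foster et al. (2024). We include a short proof.

**Lemma C.1.** *Let $P$ and $P'$ be laws of $(Z_1,\dots,Z_k)$, with one-step conditional laws $f_t$ and $f_t'$. Then $H^2(P,P')\le10\sum_t{\rm E}_PH^2(f_t,f'_t)$.*

*Proof.* Work under $P$. Put
$$\Pi_t=\prod_{s\le t}\{f_s'(Z_s)/f_s(Z_s)\}^{1/2},\qquad h_t=H^2(f_t,f_t')/2,\qquad \bar h=\sum_t{\rm E}h_t .$$
Then ${\rm E}(\Pi_t\mid\mathcal F_{t-1})=\Pi_{t-1}(1-h_t)$, and $\Pi_t^2$ is a supermartingale. Let $\nu$ be the first time that $\Pi_t>2$, or $k$ if there is no such time. We have $1-{\rm E}\Pi_\nu\le2\bar h$ and ${\rm E}\Pi_\nu^2\le1$, so ${\rm E}(\Pi_\nu-1)^2\le4\bar h$. Since $x\le2(x-1)^2$ for $x\ge2$,
$${\rm E}\Pi_k\ge{\rm E}\Pi_\nu-{\rm E}(\Pi_\nu;\Pi_\nu>2)\ge1-10\bar h .$$
The claim follows from $H^2(P,P')=2(1-{\rm E}\Pi_k)$. ∎

For a signed sequence $h$ and a law $f$, put $\|h\|_f^2=\sum_kh(k)^2/f(k)$. Then $H(f,f')\le\|f'-f\|_f$. The Cauchy–Schwarz inequality gives $\|h*g\|_{f*g}\le\|h\|_f$ for every law $g$.

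Let $\pi_\lambda$ be the Poisson law with mean $\lambda$. Let $D$ put masses $1/2,-1,1/2$ on $0,1,2$. Adding $\theta D$ to a law preserves its mean and increases its variance by $\theta$.

**Lemma C.2.** *If $\lambda\ge1/2$, $g(0)\ge1/2$ and $1\le j\le L$, then*
$$\big\|D^{*j}*g^{*(L-j)}*\pi_\lambda\big\|_{g^{*L}*\pi_\lambda}\le3^jj!\,.$$

*Proof.* We have
$$\sum_k\pi_{\lambda+x}(k)\pi_{\lambda+y}(k)/\pi_\lambda(k)=e^{xy/\lambda}.\tag{C.1}$$
Hence the derivatives $\partial_\lambda^r\pi_\lambda$ are orthogonal in $\|\cdot\|_{\pi_\lambda}$, with squared norms $r!/\lambda^r$. Generating functions show that $D^{*j}*\pi_\lambda=2^{-j}\partial_\lambda^{2j}\pi_\lambda$. Also, $g^{*L}*\pi_\lambda\ge2^{-j}g^{*(L-j)}*\pi_\lambda$ pointwise. The norm is therefore at most $2^{j/2}2^{-j}\sqrt{(2j)!}\,\lambda^{-j}\le3^jj!$. ∎

Consider a convolution of laws that contains the factor $\pi_\lambda$. Under the conditions of Lemma C.2, the following bounds hold whenever the new factors are laws:

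- **(R1)** Replacing one factor $g$ by $g+\theta D$ moves the convolution by at most $3|\theta|$ in $H$.
- **(R2)** Replacing $g*g$ by $(g+\tau D)*(g-\tau D)=g*g-\tau^2D*D$ moves it by at most $18\tau^2$.

Fix $0<a\le\min(x_0,1/4)$. For type III, take $a$ so small that $\kappa(x)-x(1-x)\ge cx$ on $(0,a]$. Every model below has $\sum_i\mu_i=a$, $\mu_\epsilon=1-a$ and $\sigma_\epsilon^2\ge1/2$. The sum $\sum_i{\rm E}W_i^{12}+{\rm E}\epsilon^{12}$ will be bounded in terms of the operator alone. Thus all the models lie in $\mathcal P_p$ for large $M$, and Lemma A.2 applies.

Start each model from $Z_t=1$ for $t\le0$, and observe $Z_1,\dots,Z_{2n}$. By Lemma A.1(iii), the last $n$ values are within total variation distance $o(1)$ of a stationary sample. It suffices to show that the Hellinger distance between a null law and a mixture of alternatives is at most $(1-2\phi)/2$. Below, $\eta>0$ is a small constant on which $C$ does not depend.

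### C.2 The bounds $n^{-1/2}$ and $\sqrt{p/n}$

For the first bound, use only lag one and the disturbance $\pi_{1-a}$. Compare the counting laws $g_a$ and $g_a+\tau D$, where $\tau=\eta n^{-1/2}$. Lemma C.1 and (R1) give
$$H^2\le C\tau^2\sum_{t\le2n}{\rm E}Z_{t-1}^2\le C\eta^2 .$$
Thus $\rho^*(\mathcal E_p)\ge cn^{-1/2}$.

For the second bound, put $g=g_{a/p}$ and $g'=g+\tau D$, where $\tau=\eta(np)^{-1/2}$. Since $\tau\le\eta/p$, Assumption 2.2 shows that $g'$ is a law for small $\eta$. Consider two models:

- The null has counting law $g$ at every lag and disturbance $\pi_{1-2a}*g'^{*p}$.
- The alternative has counting law $g'$ at every lag and disturbance $\pi_{1-2a}*g^{*p}$.

With $L_t=\sum_{i\le p}Z_{t-i}$, their conditional laws are
$$\pi_{1-2a}*g'^{*p}*g^{*L_t}\qquad\text{and}\qquad\pi_{1-2a}*g^{*p}*g'^{*L_t}.$$
These differ in only $|L_t-p|$ factors. Lemma A.2 gives ${\rm E}(L_t-p)^2\le Cp$. By Lemma C.1 and (R1),
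$$H^2\le Cnp\tau^2=C\eta^2 .$$
The alternative has $\|\boldsymbol\delta\|_1=p\tau$, so $\rho^*(\mathcal P_p)\ge c\sqrt{p/n}$.

### C.3 The bound $s_{n,p}$ for types II and III

The case $p=1$ is covered above, so assume $p\ge2$. Let $q$ now be the largest even integer not exceeding $\min(p,n^{2/7})$ for type II, or $\min(p,n^{2/3})$ for type III. Put
$$g=g_{a/q},\qquad \pi=\pi_{1-a},\qquad \tau=\eta q^{-1/4}n^{-1/2}.$$
For $\boldsymbol\omega\in\{-1,1\}^{q/2}$, set $\theta_{2j-1}=\tau\omega_j$ and $\theta_{2j}=-\tau\omega_j$.

The model $P_{\boldsymbol\omega}$ has counting law $g+\theta_iD$ at lag $i\le q$, zero counting variables at the other lags, and disturbance $\pi$. The null model $P_0$ has $\boldsymbol\theta=\mathbf 0$.

We have $\tau\le\eta q^{-2}$ for type II and $\tau\le\eta q^{-1}$ for type III. Assumption 2.2 therefore shows that $g\pm\tau D$ are laws for small $\eta$. All these models lie in $\mathcal E_p$, and every $P_{\boldsymbol\omega}$ has $\|\boldsymbol\delta\|_1=q\tau\ge c\eta s_{n,p}$.

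Draw $\boldsymbol\omega$ uniformly, and let $\bar P$ be the resulting law of the data. Expectations below refer to the joint law of $\boldsymbol\omega$ and the data. The $\sigma$-fields $\mathcal F_t$ are generated by the data alone.

**Step 1: one transition.** Let $L_\pm$ be the sum of the $Z_{t-i}$ over the lags with $\theta_i=\pm\tau$, and put $L_t=L_++L_-$. Since $\sum_i\theta_i=0$,
$$S_t:=\tau(L_+-L_-)=\sum_{i\le q}\theta_i(Z_{t-i}-1).$$
The conditional laws of $Z_t$ under $P_{\boldsymbol\omega}$ and $P_0$ are
$$f_{\boldsymbol\omega}=\pi*(g+\tau D)^{*L_+}*(g-\tau D)^{*L_-},\qquad f_0=\pi*g^{*L_t}.$$
Under $\bar P$, the conditional law is $\bar f={\rm E}(f_{\boldsymbol\omega}\mid\mathcal F_{t-1})$. If $L_t=0$, all three laws coincide, so assume $L_t\ge1$.

Cancel pairs of factors with opposite signs. By (R2), $f_{\boldsymbol\omega}$ is within $18\tau^2L_t$ of
$$f'_{\boldsymbol\omega}=\pi*g^{*(L_t-k)}*\{g+{\rm sgn}(S_t)\tau D\}^{*k},\qquad k=|S_t|/\tau .$$
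Put $\varphi=\pi*D*g^{*(L_t-1)}$. It does not involve $\boldsymbol\omega$, and $\|\varphi\|_{f_0}\le3$. If $|S_t|\le1/6$, the binomial expansion and Lemma C.2 give
$$\|f'_{\boldsymbol\omega}-f_0-S_t\varphi\|_{f_0}\le\sum_{j\ge2}\binom kj(3\tau)^jj!\le\sum_{j\ge2}(3|S_t|)^j\le18S_t^2 .$$

Let $f''_{\boldsymbol\omega}$ equal $f'_{\boldsymbol\omega}$ when $|S_t|\le1/6$, and $f_0$ otherwise. Since $H^2\le2$,
$$H^2(f_{\boldsymbol\omega},f''_{\boldsymbol\omega})\le C(\tau^4L_t^2+S_t^4).$$
Using $|S_t|\,1\{|S_t|>1/6\}\le6S_t^2$, we also obtain
$$\big\|{\rm E}(f''_{\boldsymbol\omega}\mid\mathcal F_{t-1})-f_0\big\|_{f_0}\le3|{\rm E}(S_t\mid\mathcal F_{t-1})|+36\,{\rm E}(S_t^2\mid\mathcal F_{t-1}).$$
Convexity and the triangle inequality now give
$$H^2(\bar f,f_0)\le C\big[\{{\rm E}(S_t\mid\mathcal F_{t-1})\}^2+{\rm E}(S_t^4\mid\mathcal F_{t-1})+\tau^4L_t^2\big].$$

Lemma A.2, applied conditionally on $\boldsymbol\omega$, shows that ${\rm E}S_t^4+\tau^4{\rm E}L_t^2\le Cq^2\tau^4$. Since $nq^2\tau^4=\eta^4q/n$, Lemma C.1 yields
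$$H^2(\bar P,P_0)\le C\eta^4+C\sum_{t\le2n}{\rm E}\{{\rm E}(S_t\mid\mathcal F_{t-1})\}^2.\tag{C.2}$$

**Step 2: the posterior mean.** Put $\hat{\boldsymbol\theta}={\rm E}(\boldsymbol\theta\mid\mathcal F_{2n})$. Fix $j$, and let $P_\pm$ be the laws of the data given $\omega_j=\pm1$. Then
$${\rm E}\{{\rm E}(\omega_j\mid\mathcal F_{2n})\}^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le H^2(P_+,P_-),$$
where the sum runs over sample paths. Flipping $\omega_j$ changes $Z_{t-2j+1}+Z_{t-2j}$ factors of the conditional law. By (R1), each change costs at most $6\tau$. Convexity and Lemma C.1 give $H^2(P_+,P_-)\le Cn\tau^2$. Hence
$${\rm E}\|\hat{\boldsymbol\theta}\|_2^2\le Cnq\tau^4.\tag{C.3}$$

**Step 3: dependence between the posterior and the lags.** The lagged values are $\mathcal F_{t-1}$-measurable, so
$${\rm E}(S_t\mid\mathcal F_{t-1})={\rm E}\Big\{\sum_i\hat\theta_i(Z_{t-i}-1)\ \Big|\ \mathcal F_{t-1}\Big\}.$$
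Set $u_t=0$ outside $1\le t\le2n$. For $t\le2n$, the inner sum equals $(\psi*\hat{\boldsymbol\theta}*u)_t$. Here $u$ and $\psi$ are defined by the same formulas in all the models, and $\|\psi\|_1\le2$. By the Jensen and Young inequalities, the sum in (C.2) is at most $4\,{\rm E}\|\hat{\boldsymbol\theta}*u\|_2^2$.

Put $\Theta(x)=\sum_j\hat\theta_je^{{\rm i}jx}$. Then
$$\|\hat{\boldsymbol\theta}*u\|_2^2=\frac1{2\pi}\int_0^{2\pi}|\Theta(x)|^2I(x)\,dx,$$
where
$$I(x)=\sum_tu_t^2+2\sum_tu_t\sum_{k=1}^{q-1}u_{t-k}\cos kx .$$
Let $\bar v=q\kappa(a/q)+1-a\le C$, and condition on $\boldsymbol\omega$. Write
$$\sum_tu_t^2-2n\bar v=\sum_{t=1}^{2n}(u_t^2-v_t)+\sum_{t=1}^{2n}(v_t-\bar v).$$
The first sum is a martingale. The second is a linear form in at most $3n$ variables $Z_s-1$, with bounded coefficients. By Lemma A.2 and Burkholder's inequality, both have $L^6$ norm at most $C\sqrt n$.

In the second term of $I(x)$, the inner sum has $L^{12}$ norm at most $C\sqrt q$. Applying Burkholder's inequality again, together with Hölder's inequality, gives
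$$\|I(x)-2n\bar v\|_{L^6}\le C\sqrt{nq}$$
uniformly in $x$. It follows that
$${\rm E}\{I(x)-2n\bar v-n\}_+\le C(nq)^3/n^5=Cq^3/n^2 .$$
Now use $|\Theta(x)|\le q\tau$, Parseval's identity and (C.3):
$${\rm E}\|\hat{\boldsymbol\theta}*u\|_2^2\le Cn\,{\rm E}\|\hat{\boldsymbol\theta}\|_2^2+C\frac{q^5\tau^2}{n^2}\le C\eta^4+C\eta^2\frac{q^{9/2}}{n^3}.$$
Since $q\le n^{2/3}$, (C.2) gives $H^2(\bar P,P_0)\le C\eta^2$. Taking $\eta$ small proves $\rho^*(\mathcal E_p)\ge cs_{n,p}$. Together with Appendix C.2 and the inclusion $\mathcal E_p\subset\mathcal P_p$, this proves Theorem 3.2. ∎

### C.4 The lower bounds in Corollary 3.1

Take $a=1/4$ and $x=a/p$. Let $g$ be the Bernoulli law with mean $x$, and let $g'=\pi_x$. Then $g*\pi_\lambda=\pi_\lambda+x\partial_\lambda\pi_\lambda\ge\pi_\lambda/2$. For $\lambda\ge1/2$, (C.1) gives
$$H^2(g*\pi_\lambda,g'*\pi_\lambda)\le2\big(e^{x^2/\lambda}-1-x^2/\lambda\big)\le Cp^{-4}.$$
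Use this bound in place of (R1) in the second construction of Appendix C.2. It gives $H^2\le Cnp\cdot p^{-4}$, so no test succeeds at $n=\lfloor\eta p^3\rfloor$.

If both models instead have disturbance $\pi_{1-a}$, their conditional laws differ in $L_t$ factors, and ${\rm E}L_t^2\le Cp^2$. Then $H^2\le Cnp^{-2}$, so no test succeeds at $n=\lfloor\eta p^2\rfloor$.

Both sample sizes satisfy $p\le n/\log^3n$ for large $p$, and smaller samples cannot do better. ∎
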